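# The Exact Minimax Error of Convex Federated Learning under Arbitrary Client Availability and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in federated learning go offline, come back, and answer late. We determine exactly how much accuracy this costs. For every schedule of availability and delays, and for convex clients with arbitrary Lipschitz and smoothness constants, the dimension-free minimax error of randomized first-order algorithms equals the value of an explicit convex program. No constant or logarithmic factor is lost. For Lipschitz clients without delays, the program is a client sampling problem, and sampling one available client per round has the same minimax error as contacting all of them. In that setting we also give a sampler that knows neither future availability nor the horizon and is optimal within a universal constant on every availability sequence.

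**Keywords:** federated learning, client sampling, asynchronous optimization, minimax optimality, performance estimation

## 1 Introduction

In federated learning (FL), a server trains a model on data held by $M$ clients. After absorbing the client weights into the losses, the objective is
$$F(w)=\sum_{m\in[M]}F_m(w),\qquad w\in\mathbb R^d .$$
Communication is expensive, so the server contacts only a few clients in each round. The choice of these clients affects the speed of training.

Zhao et al. (2025) choose the sampling distribution $p^t$ by online minimization of the variance reduction loss $\sum_m a_m^t/p_m^t$, where $a^t_m$ is the squared norm of the weighted update of client $m$. Their analysis requires all clients to be available. In their Appendix D.2, they leave open the case where only a subset $I^t$ can be reached in round $t$. An absent client has probability zero, so the loss becomes infinite. It is then unclear what a sampler should minimize and what it should be compared with.

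The natural benchmark is the smallest error that any algorithm can guarantee on the given sequence $I^1,\dots,I^T$. We compute this benchmark exactly, in a model that also allows arbitrary delays and covers smooth and nonsmooth clients (Theorem 1). Exact minimax values were known for a single function, possibly with a proximal term. To our knowledge, none was known for intermittent or asynchronous optimization.

The formula identifies the right sampling objective for Lipschitz clients. It is the variance reduction loss with client weights that vary over time and with a simplex that shrinks when some clients fall behind. One sampled client per round suffices for this value (Theorem 2), and knowing the future is worth at most a constant factor (Theorem 3).

### 1.1 Notation

We write $[M]=\{1,\dots,M\}$ and $x_+=\max\{x,0\}$. Norms are Euclidean. We set $1/\infty=0\cdot\infty=0/0=0$. A quadratic form in scalar variables is applied to vectors by replacing products with inner products, which preserves inequalities between forms.

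### 1.2 Organization of the Paper

Section 2 reviews related work, and Section 3 gives the exact minimax error. Sections 4 and 5 treat client sampling with known and unknown availability. Section 6 solves the program in examples, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Related Work

Our results concern client sampling, optimization under irregular participation, and exact worst-case analysis.

For sampling, Zhao and Zhang (2015) and Chen et al. (2022) identified variance-minimizing distributions. Borsos et al. (2018), Zeng et al. (2023) and Zhao et al. (2025) learned such distributions from bandit feedback. Their benchmarks are other sampling distributions, whereas ours is the best algorithm of any kind.

For irregular participation, Eichner et al. (2019) proved lower bounds of order $1/n$ for Lipschitz losses and $1/n^2$ for smooth losses when two populations alternate $n$ times. They built on the graph oracle model of Woodworth et al. (2018). Gu et al. (2021), Wang and Ji (2022) and Koloskova et al. (2022) bounded the error through summaries of the schedule, such as average or maximal delay. Tyurin (2024) obtained nonconvex time complexities under arbitrary worker speeds, tight up to constants or logarithms for zero-respecting algorithms. In comparison, we obtain an equality for each individual schedule, over all randomized algorithms.

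Exact analysis builds on performance estimation (Drori and Teboulle, 2014). The minimax value is known for one Lipschitz function (Drori and Teboulle, 2016), one smooth function (Kim and Fessler, 2016; Drori, 2017), and one smooth function with a proximal term (Jang et al., 2023). Drori and Taylor (2020) extracted optimal methods from dual certificates. We handle general schedules through a completion lemma, which is a form of Arveson's (1975) distance formula and of chordal matrix completion (Grone et al., 1984).

Several other ingredients are borrowed. Our hard instances extend the maxima of affine functions of Nemirovski and Yudin (1983) and use random rotations as in Woodworth and Srebro (2016). Our sampler uses control variates, as SCAFFOLD does (Karimireddy et al., 2020), to make the separate averages of Eichner et al. (2019) coincide. Its online version resembles serving the longest connected queue (Tassiulas and Ephremides, 1993).

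## 3 Optimization under an Arbitrary Schedule

We first describe the model and then the program that gives its minimax error.

### 3.1 Problem Setting

A *schedule* is a finite set $\mathcal J$ of jobs. Job $i$ has a client $m(i)$ and an interval of rounds $[\alpha_i,\omega_i]\subseteq[1,T]$. At the start of round $\alpha_i$, the server sends a point $x_i$. At the end of round $\omega_i$, it receives the value and a subgradient of $F_{m(i)}$ at $x_i$. The jobs $\mathcal J_m$ of client $m$ have disjoint intervals. After round $T$, the server outputs $\hat w\in\mathbb R^d$.

**Assumption 1.** Each $F_m:\mathbb R^d\to\mathbb R$ is convex, $G_m$-Lipschitz and $L_m$-smooth. Here $G_m,L_m\in(0,\infty]$, and an infinite constant imposes no condition.

Write $\nu_m=1/L_m$. An algorithm knows the schedule and the constants. It may choose its points by any measurable randomized rule based on the answers already received. For $R>0$, the minimax error is
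$$\mathcal E=\sup_{d}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\Big\{\mathbb E F(\hat w)-\min_{\|u\|\le R}F(u)\Big\},$$
where an instance consists of the functions and their subgradient oracles.

### 3.2 The Minimax Error as a Convex Program

Give each client one more job, its *closing job*, with $\alpha_i=\omega_i=T+1$. This job is never executed and stands for the client's gradient at $\hat w$. Denote the enlarged sets by $\mathcal J^+$ and $\mathcal J_m^+$.

A *plan* consists of numbers $\theta_i,\lambda_i\ge0$ for $i\in\mathcal J^+$ and $\rho_i$ for $i\in\mathcal J$ such that
$$\sum_{i\in\mathcal J_m^+}\theta_i=1\ \text{ for all }m,\qquad \theta_i\le\rho_i\le c_i,\qquad \lambda_i=0\ \text{ if }G_{m(i)}=\infty .$$
Here $c_i$ is the sum of $\theta_j$ over job $i$ and the earlier jobs of its client. The number $\theta_i$ weights the answer to job $i$, while $\rho_i$ and $\lambda_i$ control the use of smoothness and of the Lipschitz bound.

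For $g\in\mathbb R^{\mathcal J^+}$, let $y_m$ be the entry at the closing job of client $m$. Let $\bar g_m=\sum_{i\in\mathcal J_m^+}\theta_ig_i$, $\bar g=\sum_m\bar g_m$, and
$$\mathcal C(g)=\sum_{i\in\mathcal J^+}\lambda_ig_i^2+\mathcal C_0(g),\qquad
\mathcal C_0(g)=\sum_m\nu_m\Big(y_m^2-\bar g_m^2+2\sum_{i\in\mathcal J_m}\rho_ig_i(g_i-y_m)\Big).$$
The schedule enters through the subspaces
$$U_t=\{g:\ g_i=0\text{ if }\omega_i<t\},\qquad
V_t=\Big\{g:\ g_i=y_{m(i)}\text{ if }\alpha_i>t,\ \ \sum_my_m=0\Big\}$$
for $t\in[T+1]$, except that $V_{T+1}=\mathbb R^{\mathcal J^+}$. One can view $g\in U_t\cap V_t$ as the components of all gradients along a direction first revealed in round $t$. Define
$$l_t=\sup_{g\in U_t\cap V_t}\{2\bar g-\mathcal C(g)\},\qquad
\mathcal V=\inf_{\text{plans}}\ \frac12\Big\{R^2\max_{t\le T+1}l_t+\sum_{i\in\mathcal J^+}\lambda_iG_{m(i)}^2\Big\}.\tag{1}$$
We call the quantity under the infimum the *cost* of the plan. Each $l_t$ is a supremum of convex functions of the plan. Thus (1) is a convex program in $O(|\mathcal J|+M)$ variables.

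**Theorem 1.** *Under Assumption 1, every schedule satisfies*
$$\mathcal E=\mathcal V .$$
*When this value is finite, it is attained by a deterministic algorithm whose queries and output are fixed linear combinations of the gradients received.*

*Proof.* A plan gives an upper bound on the error that is quadratic in the gradients. The bounds on the $l_t$ allow us to choose queries, using only past answers, that make the quadratic part nonpositive (Appendix A.1). Conversely, the dual of (1) supplies the affine pieces of a hard instance (Appendix A.2). ∎

In particular, randomization, function values and nonlinear update rules give no worst-case advantage on any fixed schedule.

## 4 Application to Client Sampling

In Sections 4 and 5, we take $L_m=\infty$ and $G_m<\infty$, and every job lasts one round. Let $I^t$ be the set of clients available in round $t$. We delete empty rounds and set $I^{T+1}=[M]$. Jobs are indexed by client and round, with $\theta_m^t=\lambda_m^t=0$ for $m\notin I^t$.

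By convexity, it suffices to consider *positive* plans, in which $\theta_i,\lambda_i>0$ for all jobs. Put $c_m^t=\sum_{j\le t}\theta_m^j$ and $\Lambda_m^t=\sum_{j>t}\lambda_m^j$. Maximizing in (1) gives
$$l_t=\sum_{m\in I^t}\frac{(\theta_m^t)^2}{\lambda_m^t}+h^t,\qquad
h^t=\min_{s\in\mathbb R}\sum_m\frac{(c_m^t-s)^2}{\Lambda_m^t},\qquad h^{T+1}=0.\tag{2}$$
Multiplying $\lambda$ by a constant divides every $l_t$ by that constant. With $p_m^t=(\theta_m^t)^2/\lambda_m^t$, we obtain
$$\mathcal E^2=R^2\inf\Big\{\sum_{t=1}^{T+1}\sum_{m\in I^t}\frac{(\theta_m^tG_m)^2}{p_m^t}\ :\ \sum_{m\in I^t}p_m^t\le1-h^t\ \text{ for all }t\Big\}.\tag{3}$$

The objective in (3) is a cumulative variance reduction loss. Absent clients receive weight zero, and the resulting disagreement $h^t$ between cumulative weights reduces the sampling budget.

The following algorithm realizes this value. We allow more general inputs for later use. Take weights $\theta_m^t\ge0$ supported on $I^t$, with a common total $c_m^{T+1}=s>0$. Take stepsizes $\gamma_m^t>0$ and put $\lambda_m^t=\theta_m^t\gamma_m^t$. Finally, take a nondecreasing sequence $\mu^t$ and numbers $\Lambda_m^t>0$ for $t\le T$, with $\Lambda_m^{T+1}=0$. With $h^t$ as in (2), we require
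$$\Lambda_m^t+\lambda_m^t\ge\Lambda_m^{t-1}\quad(t\ge2),\qquad \sum_m\theta_m^t/\gamma_m^t+h^t<\mu^t.\tag{4}$$
Define $\Delta(u;X,c,\Lambda)=\min_z\sum_m\|X_m-c_mu-z\|^2/\Lambda_m$.

**Algorithm 1 (Consensus Sampler).** Set $X_m^0=0$, $\mu^0=0$ and $\Phi^0\equiv0$. In round $t$:

1. Put $\tilde\Lambda=\Lambda^t+\lambda^t$. Let $v$ minimize $\Phi^{t-1}(u)+(\mu^t-\mu^{t-1})\|u\|^2-\Delta(u;X^{t-1},c^{t-1},\tilde\Lambda)$ over $u$.
2. Put $Y_m=(z+c_m^{t-1}v-X_m^{t-1})/\tilde\Lambda_m$, with $z$ chosen so that $\sum_mY_m=0$.
3. Put $x_m^t=v+\gamma_m^tY_m$ and $X_m^t=X_m^{t-1}+\theta_m^tx_m^t$ for all $m$.
4. Draw at most one client, choosing $m$ with probability $\theta_m^t/(\gamma_m^t(\mu^t-h^t))$. Obtain its gradient $g$ at $x_m^t$ and set $w^t=x_m^t-\gamma_m^tg$. If no client is drawn, set $w^t=v$.
5. Put $\Phi^t(u)=(\mu^t-h^t)\|u-w^t\|^2+\Delta(u;X^t,c^t,\Lambda^t)$.

After round $T$, run Steps 1–3 with $t=T+1$ and output $\hat w=v+z/s$.

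Step 1 minimizes an isotropic quadratic. A round takes $O(Md)$ server operations, and clients keep no state.

**Theorem 2.** *Suppose client $m$ returns conditionally unbiased stochastic subgradients with second moment at most $G_m^2$. Under (4), Algorithm 1 satisfies, for every $u$,*
$$\mathbb EF(\hat w)-F(u)\le\frac1{2s}\Big(\mu^{T+1}\|u\|^2+\sum_{t=1}^{T+1}\sum_m\lambda_m^tG_m^2\Big).\tag{5}$$
*Consequently, the minimax error with one stochastic subgradient per round is exactly $\mathcal V$.*

*Proof.* The control variates $Y_m$ force the weighted averages $X_m^{T+1}/s$ of all clients to coincide, and $\Phi^t$ serves as a potential. See Appendix A.3. ∎

Thus, on every availability sequence, one noisy gradient from a well-chosen client is worth as much in the worst case as exact gradients from all available clients.

## 5 Adaptive Consensus Sampler

A plan depends on the whole availability sequence. We now choose the inputs of Algorithm 1 online.

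The server keeps a clock $s^t$, lags $\xi_m^t=s^t-c_m^t$ and scores $Q_m^t$, all initially zero. After seeing $I^t$, it finds nonnegative $\delta^t,\kappa^t,\theta_m^t$ and a probability vector $\beta^t$ such that
$$s^t=s^{t-1}+\delta^t,\qquad Q_m^t=Q_m^{t-1}+\beta_m^t\delta^t,\qquad G_m\xi_m^t=\sqrt{\beta_m^tQ_m^t},\qquad \kappa^t=\sum_mG_m\theta_m^t,\tag{6}$$
$$\theta_m^t=0\ \text{ for }m\notin I^t,\qquad \beta_m^t\le G_m\kappa^t\ \text{ for }m\in I^t,\ \text{ with equality if }\theta_m^t>0.\tag{7}$$
Lemma 7 solves this system by nested one-dimensional searches. With $\eta^t=R/\sqrt{2s^t}$, the server runs Algorithm 1 using
$$\gamma_m^t=\frac{\eta^t\kappa^t}{G_m},\qquad \Lambda_m^t=\frac1{G_m^2}\sum_{j\le t}\eta^j\beta_m^j\delta^j,\qquad \mu^t=\frac2{\eta^t}.$$
To produce an output after any round $T$, it uses $\theta_m^{T+1}=\xi_m^T$, $\gamma_m^{T+1}=\Lambda_m^T/\xi_m^T$ and $\mu^{T+1}=\mu^T$.

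**Theorem 3.** *Under the oracle assumption of Theorem 2, for every fixed availability sequence and every $T\ge1$,*
$$\mathbb EF(\hat w)-\min_{\|u\|\le R}F(u)\le\frac{2\sqrt2R}{\sqrt{s^T}}\le70\,\mathcal E(I^1,\dots,I^T).$$

*Proof.* The first inequality follows from (5). For the second, a potential compares the online lags with those of an arbitrary plan. See Appendix A.4. ∎

This competitive ratio takes the place of regret when clients are absent. It needs no stationarity and no bound on the length of an absence, and it does not depend on $M$.

## 6 Examples

**Corollary 4.** *Suppose every job lasts one round.*

1. *If all clients are always available and $L_m=\infty$, then $\mathcal E=R\sum_mG_m/\sqrt{T+1}$.*
2. *For one always-available client with $G_1=\infty$ and $L_1=L<\infty$, we have $\mathcal E=LR^2/(2(\tau_T^2-1))$. Here the $\tau_k$ are positive, $\tau_0=1$, $\tau_k^2-\tau_k=\tau_{k-1}^2$ for $0<k<T$, and $\tau_T^2-\tau_T=2\tau_{T-1}^2$.*

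*Now let two clients alternate in $n\ge2$ blocks of $N$ rounds each.*

3. *If $G_m=G<\infty$ and $L_m=\infty$, then $\lim_{N\to\infty}\mathcal E=GR/n$.*
4. *If $G_m=\infty$ and $L_m=L<\infty$, then $\lim_{N\to\infty}\mathcal E=\frac12LR^2(\sec\phi_n-1)$. Here $\phi_n$ is the root in $(0,\pi/(2n-1))$ of*
$$\sqrt2\cos\big((n-\tfrac12)\phi\big)=\sin\phi .$$
*As $n\to\infty$, this limit is asymptotic to $\pi^2LR^2/(16n^2)$.*

*Proof.* See Appendix A.5. ∎

The first two parts recover the constants of Drori and Teboulle (2016) and Jang et al. (2023). The last two give the exact error for the day-and-night pattern studied by Eichner et al. (2019).

## 7 Conclusion

We expressed the minimax error of convex federated optimization under any schedule as a convex program. For Lipschitz clients without delays, the program yields an optimal sampler and an online sampler with a constant competitive ratio.

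Several questions remain. The lower bound needs large dimension. The model does not include local steps taken concurrently by different clients between communications, where information is no longer ordered by a single clock. We also do not determine the exact error for smooth clients under a sampling budget, or for nonconvex losses.

## Appendix A. Technical Proofs

### A.1 Proof of Theorem 1: Upper Bound

Fix a plan of finite cost. We construct an algorithm whose error is at most this cost.

We may assume that every $\rho_i>0$. Indeed, if $\rho_i=0$, then $\theta_i=0$. Delete job $i$ and add $\lambda_i$ to the multiplier of the client's next job $i^+$. A vector in the new $U_t\cap V_t$ extends to the old space by setting $g_i=y_{m(i)}$ if $\alpha_i>t$, and $g_i=0$ otherwise. Since $g_i^2\le g_{i^+}^2$, no $l_t$ increases.

**A bound for one client.** Drop the index $m$. For a point $x$ with subgradient $g$, put $p=x-\nu g$ and $\varphi=F(x)-\frac\nu2\|g\|^2$. The standard inequality $F(x')\ge F(x)+\langle g,x'-x\rangle+\frac\nu2\|g-g'\|^2$ becomes
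$$\varphi\le\varphi'+\langle g,p-p'\rangle.\tag{8}$$
It remains true when $(p',\varphi')$ is a convex combination of such pairs.

Number the client's jobs $1,\dots,n$. Given vectors $z_k$, to be chosen below, define the queries and averages by
$$\rho_kx_k=(\rho_k-\theta_k)\bar p_{k-1}+z_k,\qquad
c_k(\bar p_k,\bar\varphi_k)=(c_k-\rho_k)(\bar p_{k-1},\bar\varphi_{k-1})+\rho_k(p_k,\varphi_k).$$
We set $c_0=0$. The initial pair is never used, because $\theta_1=\rho_1=c_1$. These definitions give
$$c_k\bar p_k=c_{k-1}\bar p_{k-1}+z_k-\nu\rho_kg_k.$$

Let $(p_u,\varphi_u)$ be the pair at $u$, with subgradient $v$. Apply (8) at $x_k$, with weight $\rho_k-\theta_k$ against $(\bar p_{k-1},\bar\varphi_{k-1})$ and weight $\theta_k$ against $(p_u,\varphi_u)$:
$$c_k\bar\varphi_k\le c_{k-1}\bar\varphi_{k-1}+\theta_k\varphi_u+\langle g_k,\,z_k-\nu\rho_kg_k-\theta_kp_u\rangle.$$
Let $y$ be a subgradient at $\hat w$. Apply (8) at $\hat w$ against $c_n(\bar p_n,\bar\varphi_n)+(1-c_n)(p_u,\varphi_u)$, and sum the preceding inequalities:
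$$F(\hat w)-\tfrac\nu2\|y\|^2-\varphi_u\le\sum_k\langle g_k-y,z_k-\nu\rho_kg_k\rangle+\langle y,\hat w\rangle-\nu\|y\|^2-\langle\bar g,u-\nu v\rangle.$$
Now use $\nu\langle\bar g,v\rangle-\frac\nu2\|v\|^2\le\frac\nu2\|\bar g\|^2$, restore the index $m$, and sum over clients:
$$F(\hat w)-F(u)\le\sum_{i\in\mathcal J}\langle g_i-y_{m(i)},z_i\rangle+\Big\langle\sum_my_m,\hat w\Big\rangle-\langle\bar g,u\rangle-\tfrac12\mathcal C_0(g).\tag{9}$$

**Choice of the queries.** Let $\mu=\max_tl_t$. Keeping only the entries with $\omega_i\le t$ maps any vector into $V_t$ and leaves a remainder in $U_{t+1}$. Hence $V_t+U_{t+1}=\mathbb R^{\mathcal J^+}$. It follows by induction that the spaces $U_t\cap V_t$ together span $\mathbb R^{\mathcal J^+}$. So $\bar g$ is nonzero on one of them, and $\mu>0$.

For $g\in U_t\cap V_t$, we have $2\sigma\bar g-\sigma^2\mathcal C(g)\le\mu$ for all real $\sigma$. Therefore $\mathcal Q=\frac12(\mathcal C-\bar g^2/\mu)$ is nonnegative on each of these spaces, and Lemma 5 applies.

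A functional vanishing on $U_{t+1}$ is a combination of the $g_j$ with $\omega_j\le t$. A functional vanishing on $V_t$ is a combination of $\sum_my_m$ and the $g_i-y_{m(i)}$ with $\alpha_i>t$. Collecting terms in Lemma 5 gives
$$\mathcal Q(g)\ge\sum_{i\in\mathcal J}(g_i-y_{m(i)})\,z_i(g)+\Big(\sum_my_m\Big)\hat w(g)\quad\text{for all }g.$$
Here $z_i(g)$ is linear in the $g_j$ with $\omega_j<\alpha_i$, and $\hat w(g)$ is linear in the $g_j$ with $j\in\mathcal J$. The server can compute these combinations in time. With this choice, (9) and $\|g_i\|\le G_{m(i)}$ give
$$F(\hat w)-F(u)\le\frac12\sum_i\lambda_i\|g_i\|^2-\frac{\|\bar g\|^2}{2\mu}-\langle\bar g,u\rangle\le\frac12\sum_i\lambda_iG_{m(i)}^2+\frac\mu2\|u\|^2 .$$
Thus $\mathcal E\le\mathcal V$. ∎

### A.2 Proof of Theorem 1: Lower Bound

**The dual problem.** A *configuration* is a family of vectors $u$ and $(g_i)_{i\in\mathcal J^+}$ in some $\mathbb R^n$, with $\|u\|\le R$ and $\|g_i\|\le G_{m(i)}$. Each coordinate carries a label $t\in[T+1]$, and the entries of the $g_i$ in that coordinate must form an element of $U_t\cap V_t$. Define
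$$\mathcal D=\sup_{\text{configurations}}\ \min_{\theta,\rho}\Big\{\langle\bar g,u\rangle-\tfrac12\mathcal C_0(g)\Big\},\tag{10}$$
where $\theta$ is as in a plan and $0\le\rho_i\le c_i$.

We claim that $\mathcal V\le\mathcal D$, and may assume $\mathcal D<\infty$. The Gram matrices of configurations form the convex cone generated by $\zeta\zeta^\top$, for $\zeta\in\mathbb R\times(U_t\cap V_t)$ and $t\in[T+1]$, intersected with the norm constraints. The objective is linear in the Gram matrix. It is continuous and convex in $(\theta,\rho)$, which ranges over a compact convex set. By the minimax theorem, some $(\theta,\rho)$ has supremum $\mathcal D$.

The zero matrix satisfies the norm constraints strictly. Lagrange duality therefore gives $\mu,\lambda_i\ge0$, with $\lambda_i=0$ for infinite bounds, such that
$$\mathcal D=\tfrac12\Big(\mu R^2+\sum_i\lambda_iG_{m(i)}^2\Big),\qquad 2u\bar g-\mathcal C(g)\le\mu u^2\ \text{ on every }\mathbb R\times(U_t\cap V_t).$$
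Taking $u=1$ shows $l_t\le\mu$. Lemma 6 turns $(\theta,\rho,\lambda)$ into a plan of cost at most $\mathcal D$, which proves the claim.

It remains to show $\mathcal E\ge\mathcal D$. This will also show that the plan just found is optimal.

**The instance.** Fix a configuration and $\epsilon>0$. After scaling by a factor arbitrarily close to one, we can choose finite $G_m'\le G_m$ with $\|g_i\|<G'_{m(i)}$. Embed $\mathbb R^n$ in $\mathbb R^d$ by a uniformly random linear isometry, keeping the same notation.

Order the jobs of each client by time. Set $o_i=0$ for closing jobs, and
$$o_i=o_{i^+}+\nu_m\langle g_i,g_i-y_m\rangle_++\epsilon\qquad(i\in\mathcal J_m).$$
Choose $Z>\max_m2G'_m(R+\nu_mG'_m)$ and define
$$f_m(p)=\max\Big\{\max_{i\in\mathcal J_m^+}\big(\langle g_i,p\rangle+o_i\big),\ G'_m\|p\|-Z\Big\},\qquad
F_m(x)=\min_p\Big\{f_m(p)+\frac{\|x-p\|^2}{2\nu_m}\Big\}.$$
When $\nu_m=0$, we take $F_m=f_m$ and $p=x$. The Moreau envelope $F_m$ is convex, $G'_m$-Lipschitz and $L_m$-smooth. Its minimizing point satisfies $\|p-x\|\le\nu_mG'_m$.

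By the choice of $Z$, the radial piece is inactive for $\|p\|\le R+\nu_mG'_m$, so it does not affect $F_m(-u)$. Exchanging the minimum over $p$ with the maximum over mixtures of affine pieces gives
$$F_m(-u)=\max_\theta\Big\{-\langle\bar g_m,u\rangle-\tfrac{\nu_m}2\|\bar g_m\|^2+\sum_{i\in\mathcal J_m}c_i\big(\nu_m\langle g_i,g_i-y_m\rangle_++\epsilon\big)\Big\}.\tag{11}$$
The closing piece gives
$$F_m(x)\ge\langle y_m,x\rangle-\tfrac{\nu_m}2\|y_m\|^2.\tag{12}$$
Choose $r$, independent of $d$, such that $F_m(x)\ge0$ for $\|x\|\ge r$ and the radial piece strictly dominates for $\|p\|\ge r-\nu_mG'_m$.

**Later pieces stay hidden.** Fix an algorithm. Run it against a truncated oracle, which answers job $i$ after deleting the affine pieces later than $i$ from $f_{m(i)}$. Both the true and the truncated oracle return the subgradient of least norm.

The vector $g_j$ vanishes on labels above $\omega_j$. In the truncated run, $x_i$ therefore depends on the embedding only through labels below $\alpha_i$. For a later job $k$ of the same client, $g_k-g_i$ vanishes on those labels. Conditionally on that part of the embedding and on the algorithm's randomness, $g_k-g_i$ is uniform on a sphere in a subspace of dimension at least $d-n$. Likewise, $\hat w$ depends only on labels up to $T$, on which $\sum_my_m$ vanishes.

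Chebyshev's inequality and a union bound now show that, with probability $1-O(1/d)$ uniformly over algorithms,
$$|\langle g_k-g_i,x_i\rangle|<\epsilon\ \text{ whenever }\|x_i\|\le r,\qquad \Big|\Big\langle\sum_my_m,\hat w\Big\rangle\Big|<\epsilon\ \text{ if }\|\hat w\|\le r.\tag{13}$$

We show that on this event every truncated answer is the true answer. Let $p$ be the minimizing point for the truncated function at $x_i$. It suffices to show that the deleted pieces lie strictly below the truncated function at $p$. This is clear if $\|x_i\|>r$.

Otherwise, we use the optimality condition for $p$. The radial piece is inactive at zero, and elsewhere its gradient is a positive multiple of $p$. Hence
$$p=\sigma\Big(x_i-\nu_m\sum_{j\le i}\tau_jg_j\Big),\qquad \sigma\in(0,1],\quad\tau_j\in[0,1],$$
where the sum runs over jobs of client $m$. For $j<i<k$, the labels give $\langle g_k-g_i,g_j\rangle=0$ and $\langle g_k,g_i\rangle=\langle y_m,g_i\rangle$. Therefore
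$$\langle g_k-g_i,p\rangle<\epsilon+\nu_m\langle g_i,g_i-y_m\rangle_+\le o_i-o_k .$$
So piece $k$ lies strictly below piece $i$, and the two runs coincide.

**Conclusion.** On the event (13), inequality (12) and the choice of $r$ give $F(\hat w)\ge-\epsilon-\sum_m\frac{\nu_m}2\|y_m\|^2$. Subtract (11) and use $c_ia_+=\max_{0\le\rho_i\le c_i}\rho_ia$. This yields
$$F(\hat w)-F(-u)\ge\min_{\theta,\rho}\Big\{\langle\bar g,u\rangle-\tfrac12\mathcal C_0(g)\Big\}-(|\mathcal J|+1)\epsilon .$$
Off the event, we still have $F(\hat w)\ge-MZ$. Thus some embedding gives expected error at least the right-hand side minus $O(1/d)$. Let $d\to\infty$ and $\epsilon\to0$, and take the supremum over configurations. We obtain $\mathcal E\ge\mathcal D\ge\mathcal V$. ∎

### A.3 Proof of Theorem 2

Write $\Delta^t(u)=\Delta(u;X^t,c^t,\Lambda^t)$, with $\Delta^0=\Delta^{T+1}=0$. This is an isotropic quadratic with leading coefficient $h^t$. Let $\tilde\Delta$ be the function subtracted in Step 1, with leading coefficient $\tilde h$.

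By (4), $\tilde\Delta\le\Delta^{t-1}$. The function minimized in Step 1 is therefore nonnegative and has positive leading coefficient $\mu^t-\tilde h$. Hence
$$\Phi^{t-1}(u)+(\mu^t-\mu^{t-1})\|u\|^2\ge(\mu^t-\tilde h)\|u-v\|^2+\tilde\Delta(u).\tag{14}$$
Steps 2 and 3 give
$$X_m^{t-1}-c_m^{t-1}v-z=-\tilde\Lambda_mY_m,\qquad X_m^t-c_m^tv-z=-\Lambda_m^tY_m.\tag{15}$$
Expanding around $v$ and using $\sum_mY_m=0$, we get
$$\Delta^t(u)=\sum_m\Lambda_m^t\|Y_m\|^2+2\sum_mc_m^t\langle Y_m,u-v\rangle+h^t\|u-v\|^2.$$
This also holds for $t=T+1$, where both sides vanish. The same formula holds for $\tilde\Delta$ with $\tilde\Lambda$, $c^{t-1}$ and $\tilde h$. The right-hand side of (14) thus equals
$$\Delta^t(u)+\Big(\mu^t-h^t-\sum_m\frac{\theta_m^t}{\gamma_m^t}\Big)\|v-u\|^2+\sum_m\frac{\theta_m^t}{\gamma_m^t}\|x_m^t-u\|^2 .$$

A stochastic subgradient step satisfies
$$\mathbb E\|x-\gamma g-u\|^2\le\|x-u\|^2-2\gamma\big(F_m(x)-F_m(u)\big)+\gamma^2G_m^2.$$
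By the choice of probabilities in Step 4, conditionally on the past,
$$\mathbb E\,\Phi^t(u)\le\Phi^{t-1}(u)+(\mu^t-\mu^{t-1})\|u\|^2-2\sum_m\theta_m^t\big(F_m(x_m^t)-F_m(u)\big)+\sum_m\lambda_m^tG_m^2.$$
For the analysis only, execute Steps 4 and 5 in round $T+1$ as well. Sum over $t$ and use $\Phi^{T+1}\ge0$. By (15), $X_m^{T+1}=s\hat w$ for every $m$, so convexity gives $sF_m(\hat w)\le\sum_t\theta_m^tF_m(x_m^t)$. This proves (5).

For a positive plan, take $\gamma_m^t=\lambda_m^t/\theta_m^t$ on $I^t$, $\Lambda_m^t=\sum_{j>t}\lambda_m^j$, and a constant $\mu^t$ slightly above $\max_tl_t$. Then (5) is arbitrarily close to the cost of the plan. Theorem 1 gives the matching lower bound. ∎

### A.4 Proof of Theorem 3

**The first inequality.** By (6), $\sum_mQ_m^t=s^t$. By (7),
$$(\kappa^t)^2=\sum_m\beta_m^t\theta_m^t=\delta^t+\sum_m\beta_m^t(\xi_m^{t-1}-\xi_m^t).$$
Recall that $\beta_m^t=G_m^2(\xi_m^t)^2/Q_m^t$ and that $Q_m^t$ is nondecreasing. The inequality $3b^2(a-b)\le a^3-b^3$ for $a,b\ge0$ gives
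$$3\beta_m^t(\xi_m^{t-1}-\xi_m^t)\le\beta_m^{t-1}\xi_m^{t-1}-\beta_m^t\xi_m^t,$$
where $\beta^0=0$. Telescoping, we obtain
$$\sum_{j\le t}(\kappa^j)^2\le s^t\qquad\text{for every }t.\tag{16}$$

Next we check (4). Its first condition is immediate. Since $\Lambda_m^t\ge\eta^tQ_m^t/G_m^2$ and all lags are positive,
$$h^t<\sum_m(\xi_m^t)^2/\Lambda_m^t\le1/\eta^t .$$
Together with $\sum_m\theta_m^t/\gamma_m^t=1/\eta^t$, this gives the second condition for $t\le T$. The displayed bound at $t=T$ also covers the closing round.

By (16) and summation by parts,
$$\sum_{t=1}^{T+1}\sum_m\lambda_m^tG_m^2=\sum_{t\le T}\eta^t\big((\kappa^t)^2+\delta^t\big)\le2\sum_{t\le T}\eta^t\delta^t\le2R\sqrt{2s^T}.$$
Substituting in (5), with $s=s^T$, proves the first inequality.

**The second inequality.** Take a positive plan and mark its entries with a hat. Rescale $\hat\lambda$ so that $\max_tl_t=1$. Put
$$q_m=\sum_t\hat\lambda_m^t,\qquad W=\sum_mG_m^2q_m,\qquad k^t=\sum_mG_m\hat\theta_m^t.$$
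By (3), $\mathcal E$ is the infimum of $R\sqrt W$. Cauchy–Schwarz and (2) give $\sum_{t\le T+1}(k^t)^2\le W$.

Let $\sigma^t$ be the average of the $\hat c_m^t$ with weights $1/q_m$. It is nondecreasing, and $\sigma^0=0$. Put $e_m^t=(\sigma^t-\hat c_m^t)/\sqrt{q_m}$. Since $\hat\Lambda_m^t\le q_m$, equation (2) gives $\sum_m(e_m^t)^2\le1$.

With $b_m^t=\sqrt{\beta_m^t}$, define
$$\psi(b,e)=\int_e^\infty\big(b^2-r^2/4\big)_+\,dr,\qquad \Psi^t=\sum_m\sqrt{q_m}\,\psi(b_m^t,e_m^t).$$
Then $\Psi^0=0$, $\Psi^T\ge0$, and $0\le\partial_b\psi\le8b^2$ for $b\geq 0$. We pass from $\Psi^{t-1}$ to $\Psi^t$ in two steps.

First change $b$. By (6), $b_m^t-b_m^{t-1}\le G_m\delta^t/\sqrt{Q_m^t}$. Over all rounds, these changes increase $\Psi$ by at most
$$8\sum_m\sqrt{q_m}\,G_m\sum_t\frac{\beta_m^t\delta^t}{\sqrt{Q_m^t}}\le16\sum_m\sqrt{q_m}\,G_m\sqrt{Q_m^T}\le16\sqrt{Ws^T}.$$

Then move $e$ along the segment from $e^{t-1}$ to $e^t$, which stays in the unit ball. The derivative of $\Psi$ along it is
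$$-\sum_m\pi_m\big(\sigma^t-\sigma^{t-1}-\hat\theta_m^t\big),\qquad \pi_m=(\beta_m^t-e_m^2/4)_+ .$$
We have $\sum_m\pi_m\ge3/4$, and (7) gives $\pi_m\le G_m\kappa^t$ on $I^t$. So this step changes $\Psi$ by at most $-\frac34(\sigma^t-\sigma^{t-1})+\kappa^tk^t$. Summing and using (16), we obtain $\frac34\sigma^T\le17\sqrt{Ws^T}$.

Finally, let $G=\sum_mG_m$. Then
$$(1-\sigma^T)G=k^{T+1}-\sum_mG_m\sqrt{q_m}\,e_m^T\le2\sqrt W .$$
In round one, $\beta_m^1\sqrt{\delta^1}=G_m\xi_m^1\le G_m\delta^1$. Summing over $m$ gives $1/G\le\sqrt{\delta^1}\le\sqrt{s^T}$. Altogether $1\le\frac{74}3\sqrt{Ws^T}$, and $2\sqrt2\cdot\frac{74}3<70$. ∎

### A.5 Proof of Corollary 4

**Part 1.** By Cauchy–Schwarz, the objective in (3) is at least $\sum_t(\sum_m\theta_m^tG_m)^2\ge(\sum_mG_m)^2/(T+1)$. Equality holds for $\theta_m^t=1/(T+1)$ and $p_m^t\propto G_m$.

**Part 2.** We have $l_t=L\theta_t^2/(2\rho_t-\theta_t^2)$ for $t\le T$, so $\rho_t=c_t$ is best. Also $l_{T+1}=L\theta_{T+1}^2/(1-\theta_{T+1}^2)$. Thus $\max_tl_t\le L/(A-1)$ exactly when the numbers $a_t=A\theta_t$ satisfy
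$$a_t^2\le2\sum_{j\le t}a_j\quad(t\le T),\qquad a_{T+1}^2\le\sum_{j\le T+1}a_j=A.$$
The largest $A$ arises from equalities, which give $a_t=2\tau_{t-1}$ for $t\le T$ and $A=\tau_T^2$.

**Part 3.** Here $h^t=(c_1^t-c_2^t)^2/(\Lambda_1^t+\Lambda_2^t)$, and $\mathcal V=GR\inf D$, where $D^2=(\max_tl_t)\sum_i\lambda_i$. Every plan has $|c_1^t-c_2^t|\le D$ and closing weights at most $D$. By induction, the client active in block $j$ ends that block with cumulative weight at most $jD$. The client idle in the last block then gives $1\le(n-1)D+D$.

Conversely, let the client active in block $j$ raise its cumulative weight to $j/n$ in equal increments. Set $\lambda_i=N^{-3/2}$ on all executed jobs. Set the closing multiplier to one for the client idle in the last block, and to zero for the other. Then $D\to1/n$.

**Part 4.** Suppose $\max_tl_t\le Lk$, and write $k=\sec\phi-1$ with $0<\phi<\pi/2$. Let $C_m=1-c_m^t$. Setting the entry of the running job to zero in (1) gives $(C_1-C_2)^2\le k(2-C_1^2-C_2^2)$. Equivalently,
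$$C_1^2+C_2^2-2C_1C_2\cos\phi\le r^2\sin^2\phi,\qquad r=\sec(\phi/2).\tag{17}$$
If one coordinate is $r\cos\vartheta$ with $0\le\vartheta\le\pi/2$, the least value allowed for the other is $r\cos(\vartheta+\phi)$. This bound increases with the first coordinate.

We start from $C_1=C_2=r\cos(\phi/2)$. For $\phi\le\phi_n$, the client idle in the last block therefore has closing weight $C\ge r\cos((n-\frac12)\phi)$. The closing round requires $C^2/(1-C^2)\le k$, that is, $C\le\sqrt2\sin(\phi/2)$. These inequalities are incompatible for $\phi<\phi_n$.

For $\phi=\phi_n$, take the extreme value in each of the first $n-1$ blocks, and take the value zero in the last block. Move in equal increments, with $\rho=\theta$. By convexity, (17) holds throughout, and $l_{T+1}=Lk$.

To bound the other $l_t$, use (18) below for the active client. Write $\theta b+(1-c)a=\theta(b-a)+(1-c+\theta)a$, drop $Bb^2$, and maximize over $b-a$. This contributes $\theta^2/H\le L\theta$. Moreover $A\ge\nu\big(1-(1-c+\theta)^2\big)/(1+\theta)$. So (17) at the previous round gives $l_t\le L(\theta+(1+\theta)k)$, which tends to $Lk$ as $N\to\infty$.

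Finally, $\phi_n\to0$ forces $(n-\frac12)\phi_n\to\pi/2$, which gives the asymptotic formula. ∎

## Appendix B. Useful Lemmas

**Lemma 5.** *Let $\mathcal X=U_1\supseteq\dots\supseteq U_{T+1}$ and $V_1\subseteq\dots\subseteq V_{T+1}=\mathcal X$ be finite-dimensional spaces with $V_t+U_{t+1}=\mathcal X$ for $t\le T$. Suppose a quadratic form $\mathcal Q$ is nonnegative on each $U_t\cap V_t$. Then $\mathcal Q\ge\sum_{t=1}^T\mathcal B_t$ on $\mathcal X$, where $\mathcal B_t$ is a sum of products of a linear functional vanishing on $U_{t+1}$ and one vanishing on $V_t$.*

*Proof.* We maintain that $\mathcal Q_t=\mathcal Q-\sum_{j<t}\mathcal B_j$ is nonnegative on $V_t$. This holds for $t=1$.

Let $K=U_{t+1}\cap V_{t+1}$. Then $\mathcal Q_t=\mathcal Q\ge0$ on $K$, and $V_{t+1}=V_t+K$. Put $N_0=V_t\cap K$. Write $V_t=N_0\oplus N_1$ and $K=N_0\oplus N_2$, with $N_1$ and $N_2$ orthogonal to $N_0$ for the bilinear form of $\mathcal Q_t$. To obtain such complements, subtract from each basis vector $v$ of any complement a minimizer of the nonnegative quadratic $\mathcal Q_t(v-\cdot)$ on $N_0$.

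For $n_j\in N_j$,
$$\mathcal Q_t(n_0+n_1+n_2)-2\mathcal Q_t(n_1,n_2)=\mathcal Q_t(n_0)+\mathcal Q_t(n_1)+\mathcal Q_t(n_2)\ge0.$$
We have $\mathcal X=N_1\oplus U_{t+1}$. Let $P_1$ be the corresponding projection onto $N_1$, and let $P_2$ be a projection onto $N_2$ that vanishes on $V_t$. Then $\mathcal B_t(g)=2\mathcal Q_t(P_1g,P_2g)$ completes the induction. ∎

**Lemma 6.** *Suppose $(\theta,\rho,\lambda)$ satisfies the conditions on a plan, except that only $0\le\rho_i\le c_i$ is required. Then some plan has no larger cost.*

*Proof.* For clients with $\nu_m=0$, set $\rho_i=\theta_i$. For the others, process the jobs with $\rho_i<\theta_i$ in time order. Move $\epsilon=\min\{\lambda_i,\nu_m(\theta_i-\rho_i)\}$ from $\lambda_i$ to $\lambda_{i^+}$, and add $\epsilon/\nu_m$ to $\rho_i$. This adds
$$\epsilon\big(g_{i^+}^2-y_m^2+(g_i-y_m)^2\big)$$
to $\mathcal C$. On $U_t\cap V_t$, either $g_{i^+}=y_m$ or $g_i=0$, so the addition is nonnegative and the cost does not increase.

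Any job that still has $\rho_i<\theta_i$ now has $\lambda_i=0$. Call it *deficient* and raise $\rho_i$ to $\theta_i$. This does not affect $l_{T+1}$. We show that it does not increase $l_t$ for $t\le T$.

Fix a client. Let $\theta,\rho,\lambda$ be the new parameters of its job running in round $t$, all zero if there is none. Let $c$ be the total weight of its jobs started by round $t$, and $\Lambda$ the total multiplier of its later jobs. Write $a=y_m$, and let $b$ be the entry of the running job, or a dummy variable if the client is idle. The client's contribution to $2\bar g-\mathcal C(g)$ is
$$2\big(\theta b+(1-c)a\big)-Aa^2-Bb^2-H(a-b)^2,\tag{18}$$
with the nonnegative coefficients
$$A=\Lambda+\nu\big(c-\rho+(1-c)(c-\theta)\big),\quad B=\lambda+\nu\big(\rho-\theta+\theta(c-\theta)\big),\quad H=\nu\big(\rho+\theta(1-c)\big).$$

Add $\varepsilon>0$ to every $A$, and to every $B$ that does not belong to a deficient job. Then $J=AB+H(A+B)>0$ for every client. So the sum of (18) has a maximizer subject to $\sum_ma_m=0$. Its optimality conditions give a common number $s$ with
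$$Ja=H\theta+(B+H)(s-c),\qquad Jb=(A+H)\theta+H(s-c).$$
If $s>1$, all $a_m$ are positive. If $s<0$, all are negative, because $\theta\le c$. Hence $0\le s\le1$.

A deficient job has $H=\nu\theta(2-c)$, $B=\nu\theta(c-\theta)$ and $A\ge\nu(c-\theta)(2-c)$. Therefore
$$Jb\ge A\theta-H(c-\theta)\ge0,\qquad J(b-a)=A\theta-B(s-c)\ge\nu\theta(c-\theta)(2-s)\ge0.$$
So $b(b-a)\ge0$, and raising $\rho_i$ did not decrease $\mathcal C$ at this maximizer. The perturbed maximum is thus at most the old $l_t$. Taking the supremum over $\varepsilon>0$ proves the claim. ∎

**Lemma 7.** *In every round, the system (6)–(7) has a solution in which $s^t$, $\kappa^t$ and all $\xi_m^t,Q_m^t$ are positive.*

*Proof.* Let $\xi_m$ and $Q_m$ be the values from the previous round. For $\delta>0$, the map $\chi_m(\beta)=\sqrt{\beta(Q_m+\beta\delta)}$ is an increasing bijection of $[0,\infty)$. Let $\kappa$ be the unique solution of
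$$\kappa=\sum_{m\in I^t}\big(G_m(\xi_m+\delta)-\chi_m(G_m\kappa)\big)_+.$$
Define $G_m\theta_m$ as the corresponding summand, or as zero for $m\notin I^t$. Put $\beta_m=\chi_m^{-1}\big(G_m(\xi_m+\delta-\theta_m)\big)$. These quantities are continuous in $\delta$. They satisfy every requirement except possibly $S(\delta):=\sum_m\beta_m=1$.

In round one, $S(\delta)\le\sqrt\delta\sum_mG_m$. In later rounds, the construction extends continuously to $\delta=0$, where $S(0)\le1$.

For large $\delta$, we have $S(\delta)>1$. Otherwise every new lag would be $O(\sqrt\delta)$, so $\theta_m\ge\delta-O(\sqrt\delta)$, and $\beta_m=G_m\kappa\ge G_m^2\theta_m$ would be large. The intermediate value theorem now gives a solution, with $\delta>0$ in round one.

If $\theta_m=0$, the new lag is $\xi_m+\delta>0$. If $\theta_m>0$, then $\beta_m=G_m\kappa>0$, and the new lag is again positive. The remaining quantities are positive by (6) and (7). ∎
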